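\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\lay}{layer}
\newcommand{\bhead}[1]{\smallskip\noindent\textbf{#1:}}

\title{Communication-Efficient Betweenness Centrality\\
on Weighted Graphs using Clocked Frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal Frontier Betweenness Centrality (MFBC) handles an undirected unweighted
graph with $n$ vertices and $m$ edges on $p$ processors at bandwidth cost
$O(n^2/\sqrt{cp})$, using $O(cm/p)$ memory per processor, as long as this memory
does not exceed the bandwidth cost. Its analysis fails for weighted graphs, where
a vertex may enter the frontier in almost every iteration. We ask whether weights
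must be paid for in bandwidth or in synchronization. Consider directed graphs with
positive, polynomially bounded integer weights, average degree at least
$\sqrt{p/c}\,\log n$, and a known bound $h$ on the number of edges of a shortest
path. Our algorithm, Clocked Frontier Betweenness Centrality (CFBC), uses the same
memory as MFBC. With high probability it matches both unweighted costs up to
polylogarithmic factors, with $h$ in place of the diameter. Alternatively, it
matches the bandwidth up to a constant and the latency up to $n^\theta$, for any
fixed $\theta>0$. It remains exact for real weights in the same range if $h$ also
covers paths within one unit of the shortest. Finally, we show that this bandwidth
is optimal among algorithms that count paths edge by edge without recomputation,
once $p/c$ exceeds a constant. The lower bound corrects the advantage stated for
MFBC at degree $n/p^{2/3}$ from $p^{1/3}$ to $p^{2/9}$.
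\end{abstract}

\section{Introduction}

Betweenness centrality (BC) ranks the vertices of a network by their share of its
shortest paths. Brandes' algorithm~\cite{brandes} obtains it from one traversal
per source, so the distance matrix never has to be stored. On a distributed
machine, the cost of these traversals depends on how often a vertex enters the
frontier (bandwidth) and on how many frontiers there are (latency).

Solomonik, Besta, Vella, and Hoefler~\cite{mfbc} express the traversals as sparse
matrix products. Their algorithm, MFBC, is correct on weighted graphs, but its
communication bound is proved only for unweighted ones. With weights, the two
standard choices of frontier fail in opposite ways. If shortest paths have at most
$h$ edges, Bellman--Ford needs only $h$ frontiers, but may put a typical vertex in
$\Omega(h)$ of them. Dijkstra's algorithm uses each vertex once, but may need
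$n-1$ frontiers. In addition, the \emph{outputs} of the products can be far denser
than the frontiers, and~\cite{mfbc} leaves their size unbounded. This suggests a
question: can frontiers be chosen so that weighted BC has the bandwidth, the
latency, and the memory footprint of unweighted BC at the same time?

We give a positive answer, up to polylogarithmic factors, for positive polynomially
bounded integer weights and average degree at least $\sqrt{p/c}\,\log n$. Here $c$
is the number of copies of the graph that are stored. We attach to every tentative
distance a \emph{due step}, which any processor holding that distance can compute.
The result of a relaxation stays where it was produced until it is due, and it is
dropped if it has been superseded by then. For a parameter $K\ge2$, weights up to
$U$, and $L=O(1+\log_K(hU))$, each vertex is due $O(L^2)$ times in $O(K^2L^3h)$
steps (Theorem~\ref{thm:cfbc}). Both counts are independent of $n$, and the output
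of every reduction is exactly one frontier.

The resulting cost (Theorem~\ref{thm:cost}) is, with high probability,
\[
O\Big(\alpha\cdot K^2L^3\log^2 n\cdot\frac{hn^2}{m}\sqrt{p/c^3}
\;+\;\beta\cdot L^2\,\frac{n^2}{\sqrt{cp}}\Big)
\]
whenever $cm/p\le n^2/\sqrt{cp}$. Taking $K$ to be a small power of $n$ makes $L$
constant. The bandwidth term then meets a lower bound for the class of
edge-by-edge algorithms that contains MFBC and CFBC (Theorem~\ref{thm:lower}).
Since the clocks need no coordination, they also give exact multi-source
shortest-path algorithms for networks (Corollary~\ref{cor:congest}). All our
results are analytical; we have not implemented CFBC.

\section{Notation, Background, Concepts}

We follow the notation of~\cite{mfbc} where possible; see Table~\ref{tab:symbols}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
$n,m,k$ & numbers of vertices and edges; average degree $k=m/n$.\\
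$U,h$ & integer upper bounds on edge weights and on hop counts.\\
$\tau(s,v)$ & distance from $s$ to $v$.\\
$\tau_h(s,v)$ & least weight of a path from $s$ to $v$ with at most $h$ edges.\\
$\bar\sigma(s,v)$ & number of shortest paths from $s$ to $v$.\\
$\zeta(s,v),\ \lambda(v)$ & partial centrality factor; centrality score.\\
$p,c,q$ & processors, copies of the graph, and $q=\sqrt{p/c}$.\\
$K,L$ & radix of the clocks and number of phases.\\
\bottomrule
\end{tabular}
\caption{The main symbols. Logarithms without a base are binary.}
\label{tab:symbols}
\end{table}

\subsection{Graphs and Hop Bounds}

Let $G=(V,E,w)$ be a simple directed graph. An undirected edge is a pair of
opposite edges, and paths are simple. Our BC algorithm is given $U$ and $h$ such
that
\begin{quote}
(H)\quad all weights are real numbers in $[1,U]$, and for all $s,v$, every path
from $s$ to $v$ of weight less than $\tau(s,v)+1$ has at most $h$ edges.
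\end{quote}
For integer weights, (H) says only that shortest paths have at most $h$ edges.
Section~\ref{sec:hop} discusses real weights and unknown $h$.

\subsection{Brandes' Algorithm and MFBC}

An edge $(u,v)$ is \emph{tight} for a source $s$ if
$\tau(s,u)+w(u,v)=\tau(s,v)<\infty$. In the form used in~\cite{mfbc}, Brandes'
recurrences are $\bar\sigma(s,s)=1$ and
\begin{equation}\label{eq:brandes}
\bar\sigma(s,v)=\sum_{(u,v)\text{ tight}}\bar\sigma(s,u)\quad(v\ne s),\qquad
\zeta(s,u)=\sum_{(u,v)\text{ tight}}\Big(\frac1{\bar\sigma(s,v)}+\zeta(s,v)\Big).
\end{equation}
The score is $\lambda(v)=\sum_{s\ne v}\bar\sigma(s,v)\zeta(s,v)$, summed over the
sources that reach $v$.

MFBC computes $\tau$ and $\bar\sigma$ together using \emph{multpaths}, which are
pairs of a weight and a multiplicity. The operator $\oplus$ keeps the lighter of
two multpaths and adds the multiplicities in a tie. The action $f$ adds an edge
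weight to the first component. In iteration $i$, a frontier matrix $F_i$ is
multiplied by the adjacency matrix to give an output $G_i$. The bandwidth analysis
in~\cite{mfbc} charges for $\sum_i\nnz(F_i)+\sum_i\nnz(G_i)$. On undirected
unweighted graphs, this is $O(n)$ per source.

Weights can inflate both sums. Take a path $u_1,\dots,u_r$ of unit edges, with
$r\le n/4$, and $\Theta(n)$ sources that each have a unit edge to $u_1$. Join each
$u_j$ to a vertex $z$ by an edge of weight $2(r-j)+1$, and join $z$ to $\Theta(n)$
leaves. Then $h=r+2$, and Bellman--Ford improves every leaf $r$ times for each of
these sources. If the $u_j$ are instead joined directly to all leaves with these
weights, then even in Dijkstra's order every leaf appears in $r$ outputs.

\subsection{Earlier Approaches}

Distributed weighted BC has been built on $\Delta$-stepping~\cite{edmonds}.
Stepping algorithms~\cite{meyer,dong} interpolate between Dijkstra and
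Bellman--Ford by admitting all labels below a threshold. Bucketing by
distance~\cite{dial} uses each vertex once, but needs up to $hU$ steps. Rounding
the weights reduces this to nearly $h$ steps, but makes the distances
approximate~\cite{ks,nanongkai}. The difficulty of getting exact hop-bounded
distances with few messages per vertex is discussed in~\cite{gl,fn}.

All-pairs algorithms avoid this difficulty by sharing information among the
sources~\cite{bn,karczmarz,apsp27}. They keep $\Theta(n^2)$ distances, which is
what MFBC is designed to avoid. The closest single-source result is due to
Ghaffari and Trygub~\cite{gt}. They obtain exact distances in undirected networks
with polylogarithmically many messages per edge, in $\tilde O(n)$ rounds
($\tilde O$ hides polylogarithmic factors). They split the range of distances
recursively and solve the halves in sequence. Rozho\v{n} et al.~\cite{rozhon} and
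Cao and Fineman~\cite{cf} obtain exact distances with near-linear work and depth
$n^{1/2+o(1)}$. The reduction in~\cite{rozhon} corrects estimates inside many
distance windows at once.

We borrow the splitting of the distance range from~\cite{gt,rozhon}. Scaling with
old labels as potentials, and with slack on every edge, goes back
to~\cite{gabow,goldberg}. Our contribution is a rule for merging windows that takes
the same number of steps however long the windows are, and its use in bounding the
communication of BC.

\section{Clocks for Deferred Relaxation}\label{sec:clocks}

Fix a source. Each vertex $v$ has an announced \emph{label} $x(v)$ and some
\emph{pending values}. A \emph{clock} is a function $t_v$ that assigns a step to
each possible value. At step $t$, the vertex $v$ enters the frontier if it has a
pending value $y\le x(v)$ with $t_v(y)=t$. It then adopts the least such value as
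its label, announces it, and relaxes its outgoing edges. The results become
pending at their heads.

This rule does not depend on where the pending values are kept. Suppose they are
spread over several processors that all know the announced labels. Each processor
submits only the values that are due and not superseded. The entrywise minimum of
the submissions is then exactly the frontier, so outputs that never become labels
need not be reduced. It remains to design clocks that are short, announce each
vertex rarely, and never give a useful value a step that has already passed.

\section{Clocked Frontier Algorithm}

CFBC has three parts. Clocked Frontier Bellman--Ford (CFBF,
Section~\ref{sec:cfbf}) computes distances for integer weights. Two runs of CFBF
arrange the vertices in $O(h)$ layers (Section~\ref{sec:layers}). One forward and
one backward sweep over the layers then evaluate~\eqref{eq:brandes} with the
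original weights (Section~\ref{sec:combined}). We fix a source $s$ and omit it
from the notation.

\subsection{CFBF: Computing Distances}\label{sec:cfbf}

In this subsection the weights are integers in $[0,U]$, $h,U\ge1$ are arbitrary,
and (H) is not assumed. Let $K\ge2$ be an integer, let $L$ be the least integer
with $K^L>hU$, and set $D=Kh(L+1)$.

\subsubsection{Cells and Offers}

\bhead{Intuition}
CFBF runs in phases, each of which divides the error of the labels by $K$. A phase
cuts the distance axis into short cells and first settles the edges that stay
inside a cell, for all cells in parallel. It then repeatedly merges $K$ adjacent
cells until one cell contains all labels. Every merge charges slightly more per
edge than the previous one.

\bhead{Formalism}
A phase has an error bound $\Delta$ and a \emph{tick} $\varepsilon=\Delta/D$. At
its start we fix the \emph{floor} $\ell(v)=x(v)-\Delta$ of every vertex. The phase
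consists of passes $j=1,2,\dots$. Let $B_j=K^{j-1}\Delta$. The intervals
$[rB_j,(r+1)B_j)$, $r\in\mathbb Z$, are the \emph{$j$-cells}, and $e_j(y)$ denotes
the upper end of the $j$-cell containing $y$. The \emph{offer} of an edge in pass
$j$ is
\[
o_j(u,v)=\max\{\ell(v),\ x(u)+w(u,v)+j\varepsilon\}.
\]
Pass $j$ establishes the property
\begin{equation}\tag{$I_j$}
\min\{x(v),\,e_j(x(u))\}\le o_j(u,v)\qquad\text{for every edge }(u,v).
\end{equation}

\subsubsection{The Clocks}

\bhead{Intuition}
The first pass goes through each cell in order of distance. Later cells are too
long for that. However, the previous pass has already settled the edges inside each
of the $K$ subcells, and the charge per edge has since risen by one tick. Thus an
improvement shrinks by at least one tick whenever it crosses such an edge. We go
through a subcell in order of \emph{decreasing improvement}. No label improves by
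more than $\Delta$, so this takes $D+1$ steps regardless of the length of the
subcell.

\bhead{Formalism}
Let $x_0$ denote the labels at the start of pass $j$, and let
$y\in[\ell(v),x_0(v)]$. For $j=1$ we use the clock
\[
t_v(y)=\lfloor (y\bmod\Delta)/\varepsilon\rfloor .
\]
For $j\ge2$, define the subcell index and the improvement of $y$ by
\[
\iota(y)=\lfloor (y\bmod B_j)/B_{j-1}\rfloor,\qquad
g_v(y)=\min\{x_0(v),\,e_{j-1}(y)\}-y,
\]
and use the clock
\[
t_v(y)=(D+1)\,\iota(y)+D-\lfloor g_v(y)/\varepsilon\rfloor .
\]
Labels never increase, so $x_0(v)\le\ell(v)+\Delta$ and $0\le g_v(y)\le\Delta$.
Both clocks therefore take values in $\{0,\dots,K(D+1)-1\}$. Both are nondecreasing
in $y$ within a $j$-cell.

\begin{algorithm}[h]
\caption{\textsc{Pass}$(j)$}\label{alg:pass}
\begin{algorithmic}[1]
\State $x_0:=x$; at each $v$, make $x_0(v)$ the only pending value
\For{$t=0,\dots,K(D+1)-1$}
  \State $F:=\{v:\text{some pending }y\le x(v)\text{ has }t_v(y)=t\}$
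  \State for all $v\in F$, set $x(v)$ to the least such $y$
         \Comment{announce the frontier}
  \ForAll{$(u,v)\in E$ with $u\in F$}
    \State \textbf{if} $o_j(u,v)<\min\{x(v),e_j(x(u))\}$ \textbf{then} make
           $o_j(u,v)$ pending at $v$ \label{li:offer}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{CFBF$(w,s,h)$}\label{alg:cfbf}
\begin{algorithmic}[1]
\State run $h$ levels of BFS from $s$; output $\infty$ for unreached vertices and
       ignore them below
\State $x(s):=0$; $x(v):=hU$ for $v\ne s$
\For{$i=1,\dots,L$} \Comment{phases}
  \State $\Delta:=K^{L+1-i}$; $\varepsilon:=\Delta/D$; $\ell(v):=x(v)-\Delta$ for all $v$
  \State \textbf{for} $j=1,\dots,i$ \textbf{do} \textsc{Pass}$(j)$
\EndFor
\State output $\lfloor x(v)\rfloor$ for every reached $v$
\end{algorithmic}
\end{algorithm}

\subsubsection{Algorithm and Correctness}

Algorithms~\ref{alg:pass} and~\ref{alg:cfbf} give the pass and the whole of CFBF.
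Every value that becomes pending at $v$ lies in $[\ell(v),x_0(v)]$, so its due step
is defined. We first show that this step has not yet passed.

\begin{lemma}\label{lem:forward}
Suppose that $j=1$, or that $x_0$ satisfies $(I_{j-1})$. If line~\ref{li:offer}
makes a value $o$ pending at $v$ in step $t$, then $t_v(o)>t$.
\end{lemma}

\begin{proof}
Let $(u,v)$ be the edge, $w$ its weight, and $y=x(u)$. Then $t=t_u(y)$ and
$y+\varepsilon\le o<e_j(y)$, so $y$ and $o$ lie in the same $j$-cell. This proves
the claim for $j=1$. It also proves it for $j\ge2$ if $\iota(o)>\iota(y)$.

Otherwise $y$ and $o$ lie in one $(j-1)$-cell. Let $e$ be its upper end, and put
$\phi_u=\min\{x_0(u),e\}$ and $\phi_v=\min\{x_0(v),e\}$. We claim that
\begin{equation}\label{eq:pot}
\phi_v\le\phi_u+w+(j-1)\varepsilon .
\end{equation}
If $\phi_u=e$, this follows from $w\ge0$. If not, then $y\le x_0(u)<e$, and so
$e_{j-1}(x_0(u))=e$. Property $(I_{j-1})$ now reads
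\[
\phi_v\le\max\{\ell(v),\ \phi_u+w+(j-1)\varepsilon\}.
\]
We have $o<e$ and $o<x(v)\le x_0(v)$, hence $\ell(v)\le o<\phi_v$. The second term
of the maximum is therefore at least $\phi_v$, which is~\eqref{eq:pot}.

Subtracting $o\ge y+w+j\varepsilon$ from~\eqref{eq:pot} gives
$g_v(o)\le g_u(y)-\varepsilon$. Since $\iota(o)=\iota(y)$, we conclude that
$t_v(o)\ge t_u(y)+1$.
\end{proof}

\begin{lemma}\label{lem:pass}
Under the hypothesis of Lemma~\ref{lem:forward}, property $(I_j)$ holds after
\textsc{Pass}$(j)$, and each vertex enters at most two frontiers of the pass.
\end{lemma}

\begin{proof}
Every vertex $u$ announces its final label. If the label changes, this happens at
the last change, and otherwise at step $t_u(x_0(u))$. Consider an edge $(u,v)$ at
that step. If the test in line~\ref{li:offer} fails, the edge satisfies $(I_j)$,
and later decreases of $x(v)$ preserve this. If the test succeeds, the offer is due
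at a later step of the pass by Lemma~\ref{lem:forward}. After that step, $x(v)$ is
at most the offer.

Suppose $v$ announces $y$ at step $t$ and $y'$ at step $t'>t$. Then $y'\le y$ and
$t_v(y')>t_v(y)$. The clock is nondecreasing within a $j$-cell, so $y$ and $y'$
lie in different $j$-cells. The interval $[\ell(v),x_0(v)]$ has length at most
$\Delta\le B_j$ and meets at most two of them.
\end{proof}

\begin{lemma}\label{lem:cfbf}
The output $y$ of CFBF satisfies $\tau(v)\le y(v)\le\tau_h(v)$ for every $v$. CFBF
takes $O(K^2L^3h)$ steps, and each vertex enters at most $L^2+L+1$ frontiers.
\end{lemma}

\begin{proof}
Unreached vertices have $\tau_h=\infty$, so we consider only reached ones. The
initial labels are at least $\tau$. If $x(u)\ge\tau(u)$, then every offer along
$(u,v)$ is at least $\tau(v)$. Thus $x\ge\tau$ throughout, and $x(s)$ stays $0$.

We show by induction that $x<\tau_h+\Delta$ at the start of each phase. For $i=1$
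this holds because $hU<K^L$. In phase $i$ it implies $\ell\le\tau_h$. By
Lemma~\ref{lem:pass}, the phase ends with $(I_i)$. Since $B_i=K^L$ and all labels
lie in $[0,K^L)$, this property says
\[
x(v)\le\max\{\ell(v),\ x(u)+w(u,v)+i\varepsilon\}\qquad\text{for every edge }(u,v).
\]
Let $s=v_0,\dots,v_r$ be a path with $r\le h$, and let $W_a$ be the weight of its
first $a$ edges. We have $\ell(v_a)\le\tau_h(v_a)\le W_a$, so induction on $a$
gives $x(v_a)\le W_a+ai\varepsilon$. Hence
\[
x\le\tau_h+hL\varepsilon<\tau_h+\Delta/K,
\]
as required. The last phase has $\Delta=K$ and leaves $\tau\le x<\tau_h+1$. Both
$\tau$ and $\tau_h$ are integers, so rounding down gives the first claim.

After the BFS there are $L(L+1)/2$ passes of $K(D+1)$ steps each. The remaining
claims follow from Lemma~\ref{lem:pass}.
\end{proof}

\subsection{From Distances to Layers}\label{sec:layers}

\bhead{Intuition}
To count paths, each vertex needs a step by which all its tight predecessors are
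finished. We find one by comparing two distances. In the second of them every edge
is slightly discounted, so their difference grows along each tight edge. The
discount exceeds the rounding error, which lets the original weights be real.

\bhead{Formalism}
Assume (H). Let $S=6h^2U$, and define positive integer weights
\[
w^+=\lceil Sw\rceil,\qquad w^-=\lfloor Sw\rfloor-2h .
\]
Let $y^+$ and $y^-$ be the outputs of CFBF for these weights, with hop bound $h$
and weight bound $SU$. For each $v$ reachable from $s$, put
\[
\lay(v)=\big\lfloor (y^+(v)-y^-(v))/h\big\rfloor .
\]

\begin{lemma}\label{lem:layers}
We have $\lay(s)=0$ and $0\le\lay(v)\le2h+2$. Every tight edge $(u,v)$ satisfies
$\lay(u)<\lay(v)$.
\end{lemma}

\begin{proof}
Both outputs vanish at $s$. A shortest path has at most $h$ edges, so
Lemma~\ref{lem:cfbf} gives
\begin{equation}\label{eq:plus}
S\tau(v)\le y^+(v)\le S\tau(v)+h .
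\end{equation}
Let $v\ne s$. A $w$-shortest path to $v$ has $w^-$-weight less than $S\tau(v)$.
Now let $P$ be a path to $v$ with $w(P)\ge\tau(v)+1$. It has at most $w(P)$ edges,
and each edge has $w^-\ge Sw-3h$. Hence
\[
w^-(P)\ge(S-3h)\,w(P)\ge(S-3h)(\tau(v)+1)\ge S\tau(v),
\]
where the last step uses $3h(\tau(v)+1)\le3h(hU+1)\le S$. So $P$ is not
$w^-$-shortest. By (H), every $w^-$-shortest path has at most $h$ edges. By
Lemma~\ref{lem:cfbf}, $y^-$ is then the exact distance for $w^-$, and
\[
S\tau(v)-(2h+1)h\le y^-(v)\le S\tau(v).
\]
Together with~\eqref{eq:plus}, this gives the range of the layers.

Let $(u,v)$ be tight. Then $y^+(v)-y^+(u)\ge Sw(u,v)-h$ by~\eqref{eq:plus}, while
$y^-(v)-y^-(u)\le Sw(u,v)-2h$ by the triangle inequality. Thus $y^+-y^-$ grows by
at least $h$ along the edge.
\end{proof}

\subsection{Combined BC Algorithm}\label{sec:combined}

Algorithm~\ref{alg:cfbc} uses the layers as clocks for the two sweeps. From now
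on, $L$ is the least integer with $K^L>6h^3U^2$, which is its value in both calls
to CFBF.

\begin{algorithm}[h]
\caption{CFBC$(G,h,U,K)$}\label{alg:cfbc}
\begin{algorithmic}[1]
\State $\lambda:=0$
\ForAll{sources $s$, in batches}
  \State compute $\lay$ from CFBF$(w^+,s,h)$ and CFBF$(w^-,s,h)$; set $T(s):=(0,1)$
  \For{$t=1,\dots,2h+2$ and all $v$ in layer $t$}
    \State $T(v):=\bigoplus f(T(u),w(u,v))$ over the edges $(u,v)$ with $\lay(u)<t$
  \EndFor
  \For{$t=2h+2,\dots,1$ and all $u$ in layer $t$}
    \State compute $\zeta(u)$ by~\eqref{eq:brandes}; add $\bar\sigma(u)\zeta(u)$ to $\lambda(u)$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cfbc}
Under (H), CFBC computes all centrality scores exactly. For each source it takes
$N=O(K^2L^3h)$ steps, and each vertex enters at most $\kappa=2L^2+2L+4$ frontiers.
\end{theorem}

\begin{proof}
We show by induction on the layer that $T(v)=(\tau(v),\bar\sigma(v))$. By
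Lemma~\ref{lem:layers}, the sum defining $T(v)$ includes all tight edges into $v$.
These terms have weight $\tau(v)$, and all others are heavier. So $\oplus$ adds
exactly the multiplicities in~\eqref{eq:brandes}. The tight edges are now known,
and the backward sweep finishes the head of each one before its tail. The counts
follow from Lemma~\ref{lem:cfbf}, since each sweep uses a vertex once.
\end{proof}

\section{Communication Complexity}

We state the cost model (Section~\ref{sec:model}), bound the cost of CFBC
(Section~\ref{sec:upper}), and prove a lower bound on bandwidth
(Section~\ref{sec:lower}). We then turn to networks (Section~\ref{sec:congest}).

\subsection{Cost Model}\label{sec:model}

We use the $\alpha$--$\beta$ model of~\cite{mfbc}. A message costs $\alpha$ and a
word costs $\beta\le\alpha$. A broadcast, all-gather, or sparse reduction whose
result has $r$ words costs $O(\alpha\log p+\beta r)$. A distance, path count, or
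score occupies one word. The labels of CFBF are multiples of $1/D$ below $K^L$, and
they also occupy one word each. As in~\cite{mfbc}, we do not charge for permuting
the input into a random block layout. We do charge for replicating it.

``With high probability'' means with probability $1-n^{-C}$ for any fixed $C$. We
use one consequence of the Chernoff bound. A sum of independent variables in
$[0,R]$ with total mean $\mu$ is $O(\mu+R\log n)$ with high probability.

\subsection{Parallel Weighted Betweenness Centrality}\label{sec:upper}

\begin{theorem}\label{thm:cost}
Let $G$ satisfy (H), with $h$, $K$, and $L$ at most polynomial in $n$. Let
$p=cq^2$ for integers $c,q\ge1$ such that
\[
k\ge q\log n\qquad\text{and}\qquad cm/p\le n^2/\sqrt{cp}.
\]
With high probability, CFBC runs with $O(cm/p)$ words of memory per processor and
communication cost
\[
O\Big(\alpha\cdot K^2L^3\log^2n\cdot\frac{hn^2}{m}\sqrt{p/c^3}
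\;+\;\beta\cdot L^2\,\frac{n^2}{\sqrt{cp}}\Big).
\]
\end{theorem}

\begin{proof}
The second condition is equivalent to $ck\le qn$. Thus $c,q\le n/\log n$ and
$\log p=O(\log n)$.

\emph{Layout.} Assign each vertex independently and uniformly to one of the row
parts $R_1,\dots,R_q$, and independently to one of the column parts
$C_1,\dots,C_q$. Arrange the processors in $c$ grids of size $q\times q$.
Processor $(a,b)$ of every grid stores the edges from $R_a$ to $C_b$.

The following bounds hold with high probability. Every part has $O(n/q)$ vertices.
The number of edges with tail in $R_a$ is $O(m/q+n\log n)=O(m/q)$. Fix the row
parts. A vertex is the head of at most $|R_a|$ of these edges, so each block has
$O(m/q^2+(n/q)\log n)=O(m/q^2)$ edges. Replicating the blocks costs
$O(\alpha\log p+\beta\,cm/p)$, which is within the claimed bound.

Each grid handles batches of $z=\lfloor k/q\rfloor$ sources. For each source in
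the batch, processor $(a,b)$ keeps the announced data of $R_a\cup C_b$. This is
$O(1)$ words per vertex and determines the floors and clocks. The processor also
keeps the pending values produced by its own edges. Of two pending values of $v$
in the same cell, the smaller is due no later, so the larger can be discarded. At
most two values per vertex remain. The memory used is therefore
$O(m/q^2+zn/q)=O(cm/p)$.

\emph{One step.} In a pass, each processor submits its pending values that are due
and not superseded. In the BFS, it submits the unannounced heads of its edges from
the last frontier. In the forward sweep, it submits its partial sums for the
current layer. In every case, only vertices of the current frontier $F$ are
submitted. A sparse reduction and a broadcast along column $b$ give the values on
$F\cap C_b$ to that column. An all-gather along row $a$ then gives the values on
$F\cap R_a$ to that row. The backward sweep is the same with rows and columns
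exchanged.

Sources in a batch share these collectives. If $F^s$ is the current frontier of
source $s$, a step costs
\begin{equation}\label{eq:step}
O\Big(\alpha\log p+\beta\max_P\sum_s|F^s\cap P|\Big),
\end{equation}
where $P$ ranges over the $2q$ parts.

\emph{Load balance.} The frontiers do not depend on the layout, and there are
polynomially many of them. So with high probability, every frontier $F$ and part
$P$ satisfy $|F\cap P|=O(|F|/q+\log n)$. Fix such a layout. Call a frontier
\emph{large} if $|F|\ge q\log n$. A large frontier adds $O(|F|/q)$ to the maximum
in~\eqref{eq:step}. By Theorem~\ref{thm:cfbc}, the large frontiers of a batch add
$O(z\kappa n/q)$ over all steps.

For the other frontiers we use random delays~\cite{lmr}. Each source starts after
an independent uniform delay in $\{0,\dots,N-1\}$, so a batch takes at most $2N$
steps. Fix a step and a part $P$. The contributions of the sources through
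frontiers that are not large are independent. Each is $O(\log n)$ and has mean at
most $\kappa|P|/N$. Their sum is $O(z\kappa n/(qN)+\log^2n)$ with high
probability, simultaneously for all batches, steps, and parts.

\emph{Total.} Summing~\eqref{eq:step} over $2N$ steps and using $\alpha\ge\beta$,
a batch costs
\[
O(\alpha N\log^2n+\beta z\kappa n/q).
\]
This also covers broadcasting the delays. Since $cz\le n$, each grid runs
$O(n/(cz))=O(\frac{n^2}{m}\sqrt{p/c^3})$ batches. Multiplying, and using
$cq=\sqrt{cp}$, gives the stated cost. A final reduction of $O(n/q)$ words per
processor adds up the scores across the grids.
\end{proof}

\begin{corollary}\label{cor:poly}
Under the conditions of Theorem~\ref{thm:cost}, let $U\le n^{O(1)}$. For every
fixed $\theta>0$, CFBC can be run at either of the costs
\[
\tilde O\Big(\alpha\,\frac{hn^2}{m}\sqrt{p/c^3}+\beta\,\frac{n^2}{\sqrt{cp}}\Big)
\qquad\text{and}\qquad
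O\Big(\alpha\,n^\theta\,\frac{hn^2}{m}\sqrt{p/c^3}+\beta\,\frac{n^2}{\sqrt{cp}}\Big).
\]
\end{corollary}

\begin{proof}
Take $K=2$, so that $L=O(\log n)$, or $K=\lceil n^{\theta/3}\rceil$, so that
$L=O(1)$.
\end{proof}

\subsubsection{Comparison to the Unweighted Bound}

For an undirected unweighted graph of diameter $d$, the proof in~\cite{mfbc}
arrives at
\begin{equation}\label{eq:mfbc}
O\Big(\alpha\,\frac{dn^2}{m}\sqrt{p/c^3}\,\log p
+\beta\Big(\frac{n^2}{\sqrt{cp}}+\frac{cm}{p}\Big)\Big).
\end{equation}
Corollary~\ref{cor:poly} has the same form, with $h$ in place of $d$, and allows
both weights and directions. Our condition on $c$ excludes only values for which
replication dominates the bandwidth in~\eqref{eq:mfbc}. Our degree condition is
within a factor $\log n$ of the point $k=q$ at which $n^2/\sqrt{cp}$ equals the
arithmetic cost $mn/p$.

\subsubsection{Discussion on the Hop Bound}\label{sec:hop}

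If $h$ is unknown, it can be found by doubling. We reject a guess if a layer is
out of range, if some edge can still lower a distance after the forward sweep, or
if some tight edge does not go to a higher layer. These tests are local to the
holders of the edges. If they pass, the distances are exact and the proof of
Theorem~\ref{thm:cfbc} applies. Doubling multiplies the cost by $O(1+\log h)$.

Any positive real weights can be scaled up until (H) refers only to shortest
paths, at the price of a larger $U$. For random weights this price is small.
Suppose the weights are independent, with values in $(0,1]$ and densities at most
$\varphi$. We use the isolation argument~\cite{mvv}. If a second path from $s$ to
$v$ is within $\gamma$ of the shortest, then for some edge the best paths with and
without it differ by less than $\gamma$. Given the other weights, this has
probability at most $2\gamma\varphi$. So with probability at least
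$1-3\gamma\varphi mn^2$, no such path exists and all weights are at least
$\gamma$. Dividing the weights by $\gamma$ shows that (H) holds with high
probability for $U=\varphi\,n^{O(1)}$, where $h$ is the largest number of edges on
a shortest path.

\subsection{A Lower Bound on Bandwidth}\label{sec:lower}

Call a BC algorithm \emph{edge-by-edge} if it has the following properties.
\begin{enumerate}
\item For every source $s$ and tight edge $(u,v)$ with $u\ne s$, some processor
holding the edge and $\bar\sigma(s,u)$ adds that value to a partial sum for
$\bar\sigma(s,v)$.
\item Each $\bar\sigma(s,v)$ is produced once, from these partial sums and the edge
$(s,v)$ if it is tight. All its uses are of copies of this result.
\item An edge, a partial sum, or a copy occupies at least one word, both in memory
and in a message.
\end{enumerate}
The layout and the schedule are arbitrary and may depend on the graph. CFBC, and
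MFBC with any of the 1D, 2D, or 3D products of~\cite{mfbc}, are edge-by-edge on the
graphs below. Our argument adapts the dense-subgraph counting of Greiner and
Jacob~\cite{gj} and the segment method of~\cite{itt}.

\begin{theorem}\label{thm:lower}
Let $n$ be even and large, and let $2\log n\le k\le n/2$. There is an undirected
graph with unit weights and $m=\Theta(nk)$ edges on which every edge-by-edge
algorithm obeys the following bounds. Here $W$ is the largest number of words
received by a processor, and $q_0$ is a sufficiently large constant.
\begin{enumerate}
\item[(a)] If each processor has $O(cm/p)$ memory and
$q_0\le\sqrt{p/c}\le k/\log n$, then $W=\Omega(n^2/\sqrt{cp})$.
\item[(b)] If each processor starts with $O(m/p)$ edges and
$q_0\le(kp/n)^{1/3}\le k/\log n$, then $W=\Omega(n^{4/3}m^{1/3}/p^{2/3})$, for any
memory size.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a random bipartite graph with sides of size $n/2$ and edge probability
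$2k/n$. With probability $1-o(1)$ it is connected and has $\Theta(nk)$ edges. A
vertex set $X$ spans at most $k|X|^2/(2n)$ undirected edges in expectation. A sum
of independent indicators exceeds a value $r$ that is at least six times its mean
with probability at most $2^{-r}$. By a union bound, with probability $1-o(1)$
every $X$ spans at most
\[
3k|X|^2/n+3|X|\log n
\]
undirected edges. Fix a graph with these properties. It is connected and
bipartite, so for each source exactly one orientation of each edge is tight.
Property~1 therefore requires $\Omega(n^2k)$ additions.

Let $M$ be the memory size. Cut the execution of each processor into
\emph{segments}, starting a new one after every $M$ received words. A segment has
access to at most $2M$ edges. Regard the at most $M$ words carried across a cut as
sent from one segment to the next. Then at most $2pW$ words pass between segments
in total.

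For a segment $\pi$ and a source $s$, let $X_{\pi,s}$ be the set of endpoints of
the edges whose required additions for $s$ take place in $\pi$. By property~2, the
segments with $v\in X_{\pi,s}$ are connected by transfers of partial sums and
copies of $\bar\sigma(s,v)$. Their number exceeds the number of these transfers by
at most one. Hence
\[
\sum_{\pi,s}|X_{\pi,s}|\le n^2+2pW .
\]
With $X=X_{\pi,s}$, the number of required additions for $s$ in $\pi$ is at most
\[
\min\{2M,\ 3k|X|^2/n+3|X|\log n\}\le|X|\big(\sqrt{6Mk/n}+3\log n\big).
\]
Summing over $\pi$ and $s$ yields
\begin{equation}\label{eq:lower}
n^2+2pW=\Omega\big(n^2\min\{\sqrt{m/M},\ k/\log n\}\big).
\end{equation}
In case (a), the minimum is $\Omega(\sqrt{p/c})$. For large $q_0$ the term $n^2$ on
the left is absorbed, and the claim follows.

For (b), put $q_*=(kp/n)^{1/3}$ and $W_*=n^2q_*/p$. Then
$W_*=\Theta(m/q_*^2)=\Theta(n^{4/3}m^{1/3}/p^{2/3})$, and $m/p=O(W_*)$. If $W>W_*$
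we are done. Otherwise each processor sees only $O(W_*)$ edges during the whole
execution. Repeating the argument with one segment per processor
gives~\eqref{eq:lower} with $M=O(W_*)$. Hence $W=\Omega(n^2q_*/p)=\Omega(W_*)$.
\end{proof}

\subsubsection{Discussion on Scalability}

The bandwidth in~\eqref{eq:mfbc} is smallest for
$c=\Theta((n^2/m)^{2/3}p^{1/3})$, provided that this value is at most $p$. It then
equals the bound in Theorem~\ref{thm:lower}(b). This is also the largest $c$ that
Theorem~\ref{thm:cost} allows, so CFBC retains the whole strong-scaling range on
weighted graphs.

The cost theorem of~\cite{mfbc} states the smaller minimum $n\sqrt m/p^{2/3}$.
That value does not follow from~\eqref{eq:mfbc}: the choice $c=p^{1/3}n^2/m$ made
there gives $cm/p=n^2/p^{2/3}$. Theorem~\ref{thm:lower}(b) shows that no other
layout attains it. For $k=n/p^{2/3}$ with $p$ large and $p\le n$, the tight
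bandwidth of edge-by-edge algorithms is $\Theta(n^2/p^{8/9})$. The gain over the
$n^2/p^{2/3}$ of the alternatives considered in~\cite{mfbc} is thus $p^{2/9}$.

\subsection{Multiple Sources in Networks}\label{sec:congest}

In the CONGEST model each vertex is a processor, and each edge carries $O(\log n)$
bits per round in each direction. Let $d_0$ be the diameter of the underlying
undirected unweighted network.

\begin{corollary}\label{cor:congest}
Let a directed graph have nonnegative, polynomially bounded integer weights, and
fix $n_b$ sources. With high probability, every vertex $v$ can learn, for every
source $s$,
\begin{enumerate}
\item[(a)] a value between $\tau(s,v)$ and $\tau_h(s,v)$ in $\tilde O(n_b+h)$
rounds, for any given $h\le n$;
\item[(b)] the exact distance $\tau(s,v)$ in $\tilde O(\sqrt{nn_b}+n/n_b+d_0)$
rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Run CFBF with $K=2$. Each vertex keeps its own pending values and sends its
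announcements to its out-neighbors. Each source chooses a uniform delay in
$\{0,\dots,n_b-1\}$ and includes it in its BFS messages, so the vertices it reaches
know its clock. By Lemma~\ref{lem:cfbf}, a vertex announces for a given source at a
given step with probability $O(\log^2n/n_b)$, independently over the sources. So
$O(\log^2n)$ rounds per step suffice with high probability.

(b) We use the standard sampling of~\cite{uy}. Let $h=\lceil\sqrt{nn_b}\,\rceil$
and sample each vertex with probability $\Theta(\log n/h)$. Fix one shortest path
for each pair. With high probability there are $\tilde O(\sqrt{n/n_b})$ samples,
and they cut each of these paths into pieces of at most $h$ edges. Run (a) from the
sources and the samples, which gives the exact weight of every piece. The samples
broadcast their $\tilde O(\sqrt{nn_b}+n/n_b)$ values over a BFS tree of the
network. Each vertex combines these with its own values to obtain its distances.
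\end{proof}

Part (a) is an exact counterpart of the approximate routine of
Nanongkai~\cite{nanongkai}. For $n_b\ge n^{1/3}$, part (b) takes
$\tilde O(\sqrt{nn_b}+d_0)$ rounds. Manoharan and Ramachandran~\cite{mr} obtained
this bound for unweighted graphs and for approximate weighted distances.

\section{Conclusion}

For positive polynomially bounded integer weights and degree at least
$\sqrt{p/c}\,\log n$, betweenness centrality can be computed within polylogarithmic
factors of the communication bound for MFBC on unweighted graphs, with the same
memory and with the hop bound in place of the diameter. Ordering a frontier by the
size of the improvement limits how often a vertex is used. Holding values until
they are due gives the same limit for the outputs of the products.

We do not know whether the latency of CFBC is optimal, or whether its dependence on
$U$ can be removed. Our lower bound also does not cover algorithms that use
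cancellation or recomputation.

\end{document}
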